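# Non-Adaptive Threshold Tests with Nonnegative Weights Miss the Counting Bound at Every Constant Prevalence Other Than 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ items are independently defective with constant probability $\delta$. A *threshold test* reports whether a weighted sum of the defectivity indicators exceeds a chosen value. We prove that for every $\delta\ne1/2$ there is $c>0$ such that every non-adaptive design with nonnegative weights and bit error rate at most $c$ uses $t\ge(H(\delta)+c)n$ tests, where $H$ is the binary entropy function. Pool sizes, overlaps and thresholds are unrestricted. The result extends to multi-level outcomes and to symmetric noise. We also show that:

1. For noiseless binary tests with $0/1$ weights and $\delta$ close enough to $1/2$, individual testing is asymptotically optimal.
2. With arbitrary real weights, noiseless tests stay bounded away from Shannon's rate-distortion bound at every fixed distortion in $(0,\min\{\delta,1-\delta\})$.

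These bounds follow from a structure theorem: if linearly many threshold tests with real weights have total correlation $o(n)$, then almost all of them essentially depend on few items. Our constants are not explicit. For arbitrary signed weights and vanishing error, we obtain the gap only in two special cases.

## 1 Introduction

Many measuring devices add up their inputs and return a coarse reading of the sum. Dorfman's group test [10] is the simplest example, since it only reports whether the sum is zero. A basic question about such a non-linear device is whether a good design can make every reading fully useful, so that the *counting bound* is met.

The question depends on several modelling choices.

1. **Weights.** Items may be pooled with weights $0/1$, diluted with nonnegative weights, or combined with signed weights as in one-bit compressed sensing [5].
2. **Response.** The reading may be an OR, a comparison with a threshold [8], or one of several ordered levels [11]. It may also be noisy.
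3. **Reconstruction error.** One may ask for vanishing error, or allow a fixed fraction of misclassified items.
4. **Sparsity regime.** The number of defectives may be sublinear or linear in $n$.

We study non-adaptive designs in the linear regime, with an i.i.d. prior.

For OR tests this regime is understood. Agarwal, Jaggi and Mazumdar [1] improved on the counting bound by showing that overlapping tests have dependent outcomes. They proposed extending the approach to threshold tests and other non-linear problems. Aldridge [2] then proved that individual testing is optimal for OR tests at every constant $\delta$; see also [4].

Freely chosen thresholds change the picture. In the sublinear regime, Tran, McMorrow and Scarlett [22] proved that they *meet* the counting bound. In the linear regime, $O(nH(\delta))$ tests suffice (Proposition 11), so Aldridge's conclusion is false for small $\delta$.

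The converses that we know for the linear regime restrict the design. Van der Hofstad, Müller and Riddlesden [15] treat a fixed threshold of at least $2$, pools of bounded size, and polylogarithmically many tests per item. Barbier et al. [3] compute the mutual information for i.i.d. random matrices. To our knowledge, nothing beyond counting was known for arbitrary designs with freely chosen thresholds. Table 1 summarizes the situation.

| Noiseless binary tests | Earlier converse for all designs | This paper |
|---|---|---|
| OR, exact recovery | $t\ge n$ [2] | no improvement |
| Threshold, $0/1$ weights, $\delta$ near $1/2$, vanishing error | counting | $t\ge n-o(n)$, which is optimal |
| Threshold, nonnegative weights, $\delta\ne1/2$, small error | counting | $t\ge(H(\delta)+c)n$ |
| Threshold, real weights, bit error rate $0<\epsilon<\min\{\delta,1-\delta\}$ | $t\ge(H(\delta)-H(\epsilon))n$ | $t\ge(H(\delta)-H(\epsilon)+c)n$ |

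*Table 1: Non-adaptive converses in the linear regime. The constant $c>0$ does not depend on $n$ or on the design.*

### 1.1 Our Contributions and Techniques

Let $X$ be the defectivity vector and $Y$ the vector of outcomes. The counting bound has three steps.

1. **Fano's inequality:** recovery requires $I(X;Y)\ge nH(\delta)-o(n)$.
2. **Independence bound:** $I(X;Y)\le\sum_jI(X;Y_j)$.
3. **Single-test bound:** each term is at most the capacity of one test.

As in [1], we attack the second step. The argument there uses the fact that one defective item makes all its OR tests positive. Nothing similar holds for a threshold test on a large pool, where one item has a vanishing effect and the outcomes can be almost pairwise independent.

Our main technical result, Theorem 4, shows that large pools nevertheless create a linear amount of dependence. For an item $i$, correlate the outcome vector with the $i$th column of the testing matrix. If the outcomes were independent, this statistic would be Gaussian. However, making item $i$ defective shifts the statistic by an almost deterministic amount. A Gaussian variable would then have a Bernoulli summand, which is impossible. Most of the proof consists of making this work for arbitrary matrices, whose rows can mix weights of many scales.

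With nonnegative weights we deduce that nearly independent tests act on essentially disjoint pools (Theorem 5). This gives the main converse (Theorem 6) and the optimality of individual testing near $\delta=1/2$ for weights of bounded range (Theorem 7). Theorems 9 and 10 treat signed weights.

Several ingredients are borrowed. The final contradiction is a case of Cramér's decomposition theorem [7], which is used similarly for the Darmois–Skitovich theorem on independent linear forms [16]. Splitting a threshold function into a head and a regular tail follows Servedio [20]; see also [9]. Step 2 of our proof adapts an estimate of Matulef et al. [18].

Section 2 proves the converses, Section 3 compares them with achievable schemes, and Section 4 lists what remains open.

## 2 Impossibility Results for Non-Adaptive Threshold Testing

### 2.1 Notation and Model

Logarithms are to base $2$. Let $X_1,\dots,X_n$ be i.i.d. Bernoulli$(\delta)$, with $0<\delta<1$. Put $\sigma^2=\delta(1-\delta)$ and $\xi_i=(X_i-\delta)/\sigma$.

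Fix $L\ge2$ and $p\in[0,1)$. A *design* consists of a real $t\times n$ matrix $W$ with rows $w_j$, and nondecreasing maps $q_j:\mathbb R\to\{0,\dots,L-1\}$. The outcome $Y_j$ is $q_j(\langle w_j,X\rangle)$, except that with probability $p$ it is replaced by a uniformly random level. The noise variables $N_j$ describing these replacements are independent of each other and of $X$. Given $N_j$, the outcome $Y_j$ is nondecreasing in $\langle w_j,X\rangle$.

Let $C>0$ be the capacity of the noise channel, so that $C=\log L$ when $p=0$. Noiseless binary threshold testing is the case $L=2$, $p=0$, $C=1$.

A decoder $\hat X(Y)$ has *bit error rate* $\frac1n\sum_i\Pr(\hat X_i\ne X_i)$. This is at most its block error probability, so our converses also apply to exact recovery.

Write $D_if=f|_{X_i=1}-f|_{X_i=0}$, and define
$$a_{ji}=\mathbb E[Y_j\xi_i]=\sigma\,\mathbb E[D_iY_j],\qquad S_j(\eta)=\{i:|a_{ji}|\ge\eta\},\qquad r_j(S)=\mathbb E\operatorname{Var}(Y_j\mid X_S,N_j).$$
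Let $A=(a_{ji})$. Bessel's inequality gives $|S_j(\eta)|\le L^2/\eta^2$. The *total correlation* of the outcomes is
$$\mathcal T(Y)=\sum_jH(Y_j)-H(Y).$$
It is the relative entropy between the law of $Y$ and the product of its marginals, so it cannot increase when tests are deleted or coarsened. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

We argue by contradiction along sequences of designs. Placing disjoint copies of a design side by side preserves $t/n$ and the bit error rate, so we may always assume $n\to\infty$. Implied constants are uniform for $\delta$ in a compact subset of $(0,1)$.

We use four standard results.

* **Marton's inequality** [17]. Let $Q$ be a product distribution on $m$ finite coordinates. Any distribution $P$ can be coupled to $Q$ with expected Hamming distance at most $\sqrt{m\,D(P\|Q)}$.
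* **Anti-concentration** [19]. Let $I$ be an interval of length $\ell$. If $m$ entries of $w$ have magnitude at least $w_*>0$, then the Kolmogorov–Rogozin inequality gives
$$\Pr(\langle w,X\rangle\in I)=O\big((1+\ell/w_*)/\sqrt m\big).\tag{1}$$
If $\|v\|_2=1$, then the Berry–Esseen theorem gives
$$\Pr(\langle v,\xi\rangle\in I)=O(\ell+\|v\|_\infty).\tag{2}$$
* **The Efron–Stein inequality** [6]. The variance of a function of independent variables is at most the sum of its expected one-coordinate variances. For a binary test, the expected variance in $X_i$ is $\sigma|a_{ji}|$. Hence for binary tests
$$r_j(S\setminus S')\le r_j(S)+\sum_{i\in S\cap S'}|a_{ji}|.\tag{3}$$
* **Harris's inequality** [14]. Nondecreasing functions of independent bits have nonnegative covariance.

Finally, suppose that $t=O(n)$ and $\sum_jr_j(S_j)=o(n)$ for some sets $S_j$. Let $\tilde Y_j$ be the integer nearest to $\mathbb E[Y_j\mid X_{S_j},N_j]$. Then $\Pr(Y_j\ne\tilde Y_j)\le4r_j(S_j)$, so Fano's inequality and concavity give
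$$\sum_j\Big(\Pr(Y_j\ne\tilde Y_j)+H(Y_j\mid\tilde Y_j)+H(\tilde Y_j\mid Y_j)\Big)=o(n).\tag{4}$$

### 2.2 Simple Converse Bounds

Define the *waste* of a design as $\Lambda=tC-I(X;Y)$. The outcomes are independent given $X$, so
$$\Lambda=\mathcal T(Y)+\sum_j\big(C-I(X;Y_j)\big),\qquad tC=nH(\delta)-H(X\mid Y)+\Lambda.\tag{5}$$
Every term in the first identity is nonnegative. If the bit error rate is at most $\epsilon\le1/2$, then $H(X\mid Y)\le nH(\epsilon)$. This gives the counting bound $tC\ge n(H(\delta)-H(\epsilon))$.

Call a sequence of designs *tight* if its bit error rate tends to zero and $tC\le nH(\delta)+o(n)$. By (5), a tight sequence has $t=\Theta(n)$, and each of $\Lambda$, $\mathcal T(Y)$ and $H(X\mid Y)$ is $o(n)$.

The first two lemmas concern a single test.

**Lemma 1.** *Suppose that $\delta\ne1/2$ or $p>0$. There is $\kappa=\kappa(\delta,L,p)>0$ such that every test and every set $S$ of items satisfy*
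$$C-I(X_S;Y_j)+H(X_S\mid Y_j)\ge\kappa.$$

*Proof.* We have $I(X_S;Y_j)\le C$. If $|S|H(\delta)\ge C+1$, then $H(X_S\mid Y_j)\ge1$. For each of the finitely many smaller sizes, the expression is continuous on the compact set of channels from $X_S$ to the noiseless outcome. It therefore suffices to show that it never vanishes.

If it vanishes, then $I(X_S;Y_j)=C>0$, so $S\ne\emptyset$, and $Y_j$ determines $X_S$. This is impossible for $p>0$. For $p=0$, the equality $I(X_S;Y_j)=\log L$ makes $Y_j$ a uniformly distributed function of $X_S$. Then $X_S$ is uniform, so $\delta=1/2$. ∎

**Lemma 2.** *Suppose that $\delta/(1-\delta)$ is not an algebraic unit, as is the case for every rational $\delta\ne1/2$. For each $m$ there is $\kappa_m>0$ such that every Boolean function of at most $m$ items has entropy at most $1-\kappa_m$.*

*Proof.* There are finitely many such functions. If $f$ is unbiased, then $\delta/(1-\delta)$ is a root of $\sum_{x\in\{0,1\}^m}(-1)^{f(x)}z^{|x|}$. This integer polynomial has leading and constant coefficients $\pm1$, so its roots are units. ∎

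The next lemma is the only way in which the proof of Theorem 4 uses near-independence.

**Lemma 3.** *Suppose that $t=O(n)$ and $\mathcal T(Y)=o(n)$. On an extended probability space there is a vector $Y'$ with independent coordinates and the same marginals as $Y$, such that $\mathbb E\|Y-Y'\|^2=o(n)$. Moreover,*
$$A=A'+A'',\qquad\|A'\|\le L-1,\qquad\|A''\|_F^2=o(n).$$
*In particular, uniformly over $\pi\in[0,1]^n$,*
$$\sum_i\pi_i\sum_ja_{ji}^2\le2L^2\sum_i\pi_i+o(n).\tag{6}$$

*Proof.* Marton's inequality provides $Y'$. Put $A'=\mathbb E[Y'\xi^\top]$. For unit vectors $u,z$, independence of the coordinates of $Y'$ gives
$$u^\top A'z=\operatorname{Cov}(\langle u,Y'\rangle,\langle z,\xi\rangle)\le L-1.$$
Bessel's inequality gives $\|A''\|_F^2\le\mathbb E\|Y-Y'\|^2$. Each column of $A'$ has norm at most $L-1$, which implies (6). ∎

### 2.3 Structure of Nearly Independent Tests

**Theorem 4.** *Consider a sequence of designs with arbitrary real weights, fixed $L$, and $t=O(n)$. Let $\delta=\delta_n$ stay in a compact subset of $(0,1)$. If $\mathcal T(Y)=o(n)$, then for every sequence $\eta_n\to0$,*
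$$\sum_jr_j(S_j(\eta_n))=o(n).$$

*Proof.* Write $Y_j=\sum_{l=1}^{L-1}\mathbf 1[Y_j\ge l]$. For each $l$, these indicators have total correlation $o(n)$. Their coefficients against $\xi_i$ have a common sign and sum to $a_{ji}$, so their influential sets are contained in $S_j(\eta)$. By Cauchy–Schwarz it suffices to treat each $l$ separately. We may therefore assume that $L=2$ and
$$Y_j=\mathbf 1[\langle w_j,X\rangle>\theta_j(N_j)].$$

Let $G_j(k)$ consist of the $k$ items with the largest $|w_{ji}|$, with ties broken by index. Put $\rho_n(k)=\frac1n\sum_jr_j(G_j(k))$, which is nonincreasing in $k$. By (3),
$$r_j(S_j(\eta))\le r_j(G_j(k))+k\eta.$$
So it suffices to prove $\lim_k\limsup_n\rho_n(k)=0$.

Suppose that this fails. Along a subsequence, $\rho_n(k)\to\rho(k)$ for every $k$, and $\rho(k)\downarrow\rho_\infty>0$. We derive a contradiction in seven steps.

**Step 1: Heads and tails.** Choose $M=M_n\to\infty$ so slowly that $\rho_n(M)\to\rho_\infty$, and put $G_j=G_j(M)$. Then
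$$\lim_{k\to\infty}\limsup_n\frac1n\sum_j\big(r_j(G_j(k))-r_j(G_j)\big)=0.\tag{7}$$
For some constant $c_0>0$, at least $c_0n$ tests have $r_j(G_j)\ge c_0$. Delete all other tests. This preserves (7) and the hypotheses of the theorem, and now $t=\Theta(n)$.

Call the items outside $G_j$ the *tail* of test $j$. Let $s_j>0$ be the Euclidean norm of the tail weights. Define the unit vector $v_j$ by $v_{ji}=w_{ji}/s_j$ on the tail and $v_{ji}=0$ on $G_j$. Then
$$Y_j=\mathbf 1[T_j>\Theta_j],\qquad T_j=\langle v_j,\xi\rangle,$$
where $\Theta_j$ is a function of $(X_{G_j},N_j)$ and is thus independent of $T_j$.

Let $T_j^*,Y_j^*$ be the values after resampling the tail, and let $w_*=\min_{i\in G_j}|w_{ji}|$. Conditioning on both tails and on $N_j$, and applying (1) to the sum over $G_j$, gives
$$2c_0\le2r_j(G_j)=\Pr(Y_j\ne Y_j^*)=O\big((1+s_j/w_*)/\sqrt M\big).$$
Hence $w_*/s_j=O(M^{-1/2})$, and so
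$$\zeta:=\max_{j,i}|v_{ji}|\longrightarrow0.$$

**Step 2: The tail part of $A$.** Put $\lambda_j=\mathbb E[Y_jT_j]\le1$. For any $s>0$, (2) gives
$$\lambda_j=\tfrac12\,\mathbb E\big[|T_j-T_j^*|\,\mathbf 1[Y_j\ne Y_j^*]\big]\ge\tfrac s2\big(2c_0-O(s+\zeta)\big).$$
Taking $s$ to be a small constant shows that $\lambda_j\ge c_1$ for a constant $c_1>0$ and all large $n$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For $\tau>0$ put $Z_j^\tau=\psi((T_j-\Theta_j)/\tau)$. By (2),
$$\mathbb E(Y_j-Z_j^\tau)^2=O(\tau+\zeta).\tag{8}$$
For $i\notin G_j$, Taylor's theorem gives
$$\mathbb E[Z_j^\tau\xi_i]=\sigma\,\mathbb E[D_iZ_j^\tau]=v_{ji}\,\tau^{-1}\mathbb E\,\psi'\big((T_j-\Theta_j)/\tau\big)+O(v_{ji}^2/\tau^2).$$
By Bessel's inequality, the vector $(a_{ji})_{i\notin G_j}$ is therefore within $O(\sqrt{\tau+\zeta}+\zeta/\tau^2)$ of a multiple of $v_j$. Its orthogonal projection on $v_j$ is $\lambda_jv_j$. Taking $\tau=\zeta^{1/3}$, we obtain
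$$\max_j\sum_{i\notin G_j}(a_{ji}-\lambda_jv_{ji})^2\longrightarrow0.\tag{9}$$

**Step 3: Heads of bounded degree.** Let $R_k$ be the set of items that lie in more than $k^3$ of the sets $G_j(k)$. Then $|R_k|\le t/k^2$. Put $F_j(k)=G_j(k)\setminus R_k$. These sets have size at most $k$, and each item lies in at most $k^3$ of them. Their incidence matrix therefore has operator norm at most $\sqrt{k\cdot k^3}=k^2$.

For fixed $k$, Cauchy–Schwarz and (6) give
$$\sum_j\sum_{i\in G_j(k)\cap R_k}|a_{ji}|\le\sqrt{kt}\,\big(O(n/k^2)+o(n)\big)^{1/2}=O(n/\sqrt k)+o(n).$$
Define
$$d_j(k)=r_j(F_j(k))-r_j(G_j)=\mathbb E\big(\mathbb E[Y_j\mid X_{G_j},N_j]-\mathbb E[Y_j\mid X_{F_j(k)},N_j]\big)^2.$$
Combining the previous bound with (3) and (7),
$$\lim_{k\to\infty}\limsup_n\frac1n\sum_jd_j(k)=0.\tag{10}$$

**Step 4: A spectral bound for the tails.** Let $V$ have rows $v_j$. We claim that
$$V=V'+V'',\qquad\|V'\|=O(1),\qquad\|V''\|_F^2=o(n).\tag{11}$$

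Put $B=\operatorname{diag}(\lambda_j)V$ and fix $k$. Let $P$ have entries $a_{ji}\mathbf 1[i\in F_j(k)]$, so that $\|P\|\le k^2$ and $\|P\|_F^2\le t$. By (9) and Bessel's inequality,
$$A=P+B+\Gamma,\qquad\|\Gamma\|_F^2\le\sum_jd_j(k)+o(n).$$

Obtain $Q$ from $P$ by replacing each singular value $s$ with $(s-1)_+$. We first show that $\langle B,Q\rangle=o(n)$. Given $\beta>0$, choose a polynomial $\varphi$ with
$$|\varphi(s^2)-(s-1)_+/s|\le\beta\qquad(0<s\le k^2).$$
The matrix $Q_\beta=\varphi(PP^\top)P$ satisfies $\|Q-Q_\beta\|_F\le\beta\sqrt t$. Each row of $Q_\beta$ has $O_{k,\beta}(1)$ nonzero entries, each of size $O_{k,\beta}(1)$. The entries of $B$ have magnitude at most $\zeta$, and $\|B\|_F\le\sqrt t$. Thus $|\langle B,Q\rangle|\le\beta t+o(n)$, and $\beta$ is arbitrary.

Now $P=A'+(A''-\Gamma)-B$ and $\|A'\|\le1$, so
$$\|Q\|_F^2+\|Q\|_*=\langle P,Q\rangle\le\|Q\|_*+\|A''-\Gamma\|_F\|Q\|_F+o(n).$$
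It follows that $\|Q\|_F\le\|\Gamma\|_F+o(\sqrt n)$. In the decomposition
$$B=\big(A'-(P-Q)\big)+\big(A''-\Gamma-Q\big),$$
the first term has operator norm at most $2$. The second has Frobenius norm at most $2\|\Gamma\|_F+o(\sqrt n)$.

The Frobenius distance from $B$ to the matrices of operator norm at most $2$ does not depend on $k$. Letting $k\to\infty$ and using (10), this distance is $o(\sqrt n)$. Dividing row $j$ by $\lambda_j\ge c_1$ proves (11).

**Step 5: Smoothing.** The decomposition (11) is now fixed. Choose $K=K_n\le M$ tending to infinity so slowly that
$$K^3\big(\zeta+\|V''\|_F/\sqrt n\big)\to0,\qquad\sum_jd_j(K)=o(n).\tag{12}$$
Put $F_j=F_j(K)$. Let $\mathbb E_j$ denote averaging over the items in $G_j\setminus F_j$, and define
$$g_j=\mathbb E_jZ_j^{1/K}=\phi_j(T_j;X_{F_j},N_j).$$
Here $0\le\phi_j\le1$, and the $m$th derivative of $\phi_j$ in its first argument is $O(K^m)$ for $m\le3$.

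Let $\mu_j=\mathbb E[Y_j\mid X_{G_j},N_j]$. Let $Y_j^\circ,\mu_j^\circ$ be the values after resampling $G_j\setminus F_j$. Any two events of the form $\{T_j>\theta\}$ are nested, so
$$\mathbb E(Y_j-\mathbb E_jY_j)^2=\tfrac12\Pr(Y_j\ne Y_j^\circ)=\tfrac12\mathbb E|\mu_j-\mu_j^\circ|\le\sqrt{d_j(K)}.$$
Together with (8) and (12), this gives
$$\mathbb E\|Y-g\|^2=o(n).\tag{13}$$

Let $u_i=(u_{ji})_j$ be the $i$th column of $V'$, and define
$$U_i=\langle u_i,g-\mathbb EY\rangle,\qquad U_i'=\langle u_i,Y'-\mathbb EY\rangle,\qquad\Delta_i=D_iU_i.$$
By (11), (13) and Lemma 3,
$$\sum_i\mathbb E(U_i-U_i')^2\le\|V'\|^2\,\mathbb E\|g-Y'\|^2=o(n).\tag{14}$$

**Step 6: The increments $\Delta_i$ are almost deterministic.** Let $h_j$ and $h_j'$ be the first and second derivatives of $\phi_j$ in its first argument, evaluated at $(T_j;X_{F_j},N_j)$. Taylor's theorem gives the pointwise estimates
$$D_ig_j=\sigma^{-1}v_{ji}h_j+O\big(K^2v_{ji}^2+\mathbf 1[i\in F_j]\big),\tag{15}$$
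$$D_lh_j=\sigma^{-1}v_{jl}h_j'+O\big(K^3v_{jl}^2+K\mathbf 1[l\in F_j]\big).\tag{16}$$
Put $c_{ji}=u_{ji}v_{ji}$, $c_i=(c_{ji})_j$ and $\bar\Delta_i=\sigma^{-1}\sum_jc_{ji}h_j$. The rows and columns of $V'$ have bounded norm, so
$$\|c_i\|_2=O(\zeta),\qquad\sum_i|c_{ji}|=O(1).\tag{17}$$
For $i\in F_j$ we have $v_{ji}=0$, and hence $u_{ji}=-V''_{ji}$. Thus (15), (17) and (12) give
$$\sum_i|\Delta_i-\bar\Delta_i|=O\big(K^2\zeta t+\sqrt{Kt}\,\|V''\|_F\big)=o(n).\tag{18}$$

Next we apply the Efron–Stein inequality to $\bar\Delta_i$. Each $N_j$ affects only $h_j$, so the noise variables contribute $O(K^2\|c_i\|_2^2)$ in total. For the items, we bound the Euclidean norm of $(D_l\bar\Delta_i)_l$ using the three terms of (16). Write $v_j''$ for row $j$ of $V''$.

* The first term contributes $O\big(K^2\|c_i\|_2+K^2\sum_j|c_{ji}|\,\|v_j''\|_2\big)$, by (11).
* The second contributes $O(K^3\zeta\|c_i\|_1)$, because $\sum_lv_{jl}^4\le\zeta^2$.
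* The third contributes $O(K^3\|c_i\|_2)$, by the norm bound on the incidence matrix in Step 3.

Summing over $i$ and using (17) and (12),
$$\sum_i\sqrt{\operatorname{Var}\bar\Delta_i}=O\big(K^3(\zeta n+\sqrt n\,\|V''\|_F)\big)=o(n).$$
With (18), this yields
$$\sum_i\mathbb E|\Delta_i-\mathbb E\Delta_i|=o(n).\tag{19}$$

**Step 7: The contradiction.** Put $\tilde A=\mathbb E[g\xi^\top]$. Bessel's inequality and (13) give $\|\tilde A\|_F^2\le t$ and $\|\tilde A-A\|_F^2=o(n)$. The number $\sigma\mathbb E\Delta_i=\mathbb E[U_i\xi_i]$ is the inner product of $u_i$ with column $i$ of $\tilde A$. Therefore $\sum_i(\mathbb E\Delta_i)^2=O(n)$, while
$$\sigma\sum_i\mathbb E\Delta_i=\langle V',\tilde A\rangle=\langle V,A\rangle+o(n)=\sum_j\lambda_j+o(n)=\Omega(n).$$
Hence, for $\Omega(n)$ items, $\mathbb E\Delta_i$ lies in a fixed compact subinterval of $(0,\infty)$.

By (11), (14) and (19), we can choose one such item $i=i_n$ for which
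$$\mathbb E|\Delta_i-\mathbb E\Delta_i|\to0,\qquad\mathbb E(U_i-U_i')^2\to0,\qquad\max_j|V''_{ji}|\to0.$$
Pass to a subsequence along which $\mathbb E\Delta_i\to d>0$, $\operatorname{Var}U_i'\to s^2\ge0$ and $\delta_n\to\delta$.

Since $\|u_i\|_\infty\to0$, Lindeberg's theorem shows that $U_i'$ converges in law to $\mathcal N(0,s^2)$. The same is then true of $U_i$. On the other hand,
$$U_i=U_i|_{X_i=0}+\Delta_iX_i,$$
where the first summand is independent of $X_i$ and $\Delta_i\to d$ in probability. Along a further subsequence, we conclude that $\mathcal N(0,s^2)$ is the law of $Z+dX_0$, where $X_0$ is Bernoulli$(\delta)$ and independent of $Z$.

The variable $Z$ differs from a Gaussian by at most $d$, so its moment generating function is entire. Thus
$$e^{s^2z^2/2}=\mathbb E[e^{zZ}]\,(1-\delta+\delta e^{dz})\qquad(z\in\mathbb C).$$
The last factor has a complex zero, and the left side has none. ∎

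### 2.4 Nonnegative Testing Matrix

With nonnegative weights, an item cannot strongly influence two nearly independent tests. This determines when the independence bound can be tight.

**Theorem 5.** *Under the hypotheses of Theorem 4, suppose also that $W$ is nonnegative. Then the items can be partitioned into possibly empty sets $S_0,S_1,\dots,S_t$ such that $\sum_{j\ge1}r_j(S_j)=o(n)$ and*
$$H(X\mid Y)\ge|S_0|H(\delta)+\sum_{j\ge1}H(X_{S_j}\mid Y_j)-o(n).\tag{20}$$

*Proof.* Choose $\eta=\eta_n\to0$ so slowly that $\mathcal T(Y)/\eta^4=o(n)$. Suppose that $i\in S_j(\eta)\cap S_{j'}(\eta)$ with $j\ne j'$. Harris's inequality, applied conditionally on $X_i$, gives
$$\operatorname{Cov}(Y_j,Y_{j'})=\mathbb E\operatorname{Cov}(Y_j,Y_{j'}\mid X_i)+a_{ji}a_{j'i}\ge\eta^2.$$
By Pinsker's inequality, $I(Y_j;Y_{j'})=\Omega(\eta^4)$.

Take a maximal matching among the pairs of tests whose influential sets intersect. Subadditivity of entropy shows that $\mathcal T(Y)$ is at least the sum of $I(Y_j;Y_{j'})$ over the matched pairs. So the matching has $o(n)$ pairs.

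Put $S_j=\emptyset$ for matched tests and $S_j=S_j(\eta)$ otherwise, and let $S_0$ contain the remaining items. These sets are disjoint, and Theorem 4 gives $\sum_jr_j(S_j)=o(n)$. For the variables $\tilde Y_j$ in (4), disjointness gives
$$H(X\mid\tilde Y)=|S_0|H(\delta)+\sum_jH(X_{S_j}\mid\tilde Y_j).$$
By (4), replacing $\tilde Y$ with $Y$ changes each side by $o(n)$. ∎

We can now prove the main converse.

**Theorem 6.** *Suppose that $\delta\ne1/2$ or $p>0$. There is $c=c(\delta,L,p)>0$ such that every design with nonnegative weights and bit error rate at most $c$ satisfies*
$$tC\ge(H(\delta)+c)\,n.$$

*Proof.* Otherwise there is a tight sequence, and Theorem 5 applies to it. Since $H(X\mid Y)=o(n)$, inequality (20) gives $|S_0|=o(n)$ and $\sum_jH(X_{S_j}\mid Y_j)=o(n)$. Hence $\sum_jI(X_{S_j};Y_j)=nH(\delta)-o(n)$. Summing Lemma 1 over the tests,
$$\kappa t\le tC-nH(\delta)+o(n)=o(n).$$
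This contradicts $t=\Theta(n)$. ∎

The excluded case is a real exception for binary tests: at $\delta=1/2$, noiseless individual testing meets the counting bound.

### 2.5 Optimality of Individual Testing

Near $\delta=1/2$ we obtain the exact asymptotic number of tests. Ordinary pooling is the case $b=1$ below.

**Theorem 7.** *Let $L=2$, $p=0$ and $b\ge1$. There are $\gamma,c>0$, depending only on $b$, such that if $|\delta-1/2|\le\gamma$, every design with weights in $\{0\}\cup[1,b]$ satisfies*
$$H(X\mid Y)\ge c\,(n-t).$$
*Consequently, bit error rate at most $\epsilon\le1/2$ requires $t\ge n(1-H(\epsilon)/c)$.*

*Proof.* Call a test *individual* if $Y_j=X_i$ identically for some $i$. We first find $\gamma,c>0$ such that $H(X\mid Y)\ge cn$ whenever $|\delta-1/2|\le\gamma$, $t<n$, and there is no individual test.

If no such constants exist, there is a sequence of these designs with $\delta_n\to1/2$ and $H(X\mid Y)=o(n)$. By (5), $\mathcal T(Y)\le\Lambda=o(n)$, so Theorem 5 applies.

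If $|S_j|\ge2$ and $n$ is large, then
$$H(X_{S_j}\mid Y_j)\ge|S_j|H(\delta_n)-1\ge|S_j|/4.$$
By (20), all but $o(n)$ items therefore lie in singleton sets $S_j$ with $j\ge1$. Moreover, we can choose one such set $S_j=\{i\}$ with $H(X_i\mid Y_j)\to0$.

The outcome $Y_j$ is binary and nondecreasing in $X_i$, so $\Pr(Y_j\ne X_i)\to0$. In particular, $\Pr(D_iY_j\ne0)\to1$. If the pool has $m$ items, this probability is $O(b/\sqrt m)$ by (1). Hence $m$ is bounded, and every configuration of the pool has probability bounded away from zero. This forces $Y_j=X_i$ identically for large $n$, a contradiction.

We now prove the theorem by induction on $n$. It is trivial if $t\ge n$, and we have just proved it when there is no individual test. If $Y_j=X_i$ identically, condition on $X_i$. Either value leaves a design of the same kind, with shifted thresholds, $n-1$ items and $t-1$ tests. The induction hypothesis gives $H(X\mid Y)\ge c(n-t)$. ∎

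### 2.6 General Testing Matrix

We now allow signed weights. Our tool is the following consequence of Theorem 4.

**Lemma 8.** *Fix $\delta,L,p$. No sequence of designs with $t=\Theta(n)$ satisfies both $\Lambda=o(n)$ and $\sum_j\max_i|a_{ji}|=o(n)$.*

*Proof.* Suppose that both hold. If $\eta_n\to0$ slowly enough, then $S_j(\eta_n)$ is empty for all but $o(n)$ tests. Theorem 4 gives $\sum_jr_j(\emptyset)=o(n)$. By (4),
$$\sum_jI(X;Y_j)\le\sum_jH(Y_j\mid N_j)=o(n).$$
Then (5) gives $\Lambda\ge tC-o(n)$, a contradiction. ∎

**Theorem 9.** *In each of the following settings there is $c>0$ such that bit error rate at most $c$ requires $tC\ge(H(\delta)+c)n$.*

*(a) The parameters $\delta,L,p$ are arbitrary, and every row satisfies $\|w_j\|_\infty\le c\|w_j\|_2$. Here $c=c(\delta,L,p)$.*

*(b) We have $L=2$ and $p=0$, all nonzero weights have magnitude in $[1,b]$, and $\delta/(1-\delta)$ is not an algebraic unit. Here $c=c(\delta,b)$.*

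*Proof.* If either assertion fails, there is a tight sequence. Given $N_j$, item $i$ can change $Y_j$ only if the weighted sum of the other items lies in one of $L-1$ intervals of length $|w_{ji}|$.

In (a), the ratios $\|w_j\|_\infty/\|w_j\|_2$ of the nonzero rows tend to zero uniformly along the sequence. By (2), $\max_{j,i}|a_{ji}|\to0$.

In (b), Lemma 2 and (5) show that for each fixed $m$, only $o(n)$ tests involve at most $m$ items. By (1), every other test has $\max_i|a_{ji}|=O(b/\sqrt m)$.

In both cases $\sum_j\max_i|a_{ji}|=o(n)$, contradicting Lemma 8. ∎

At positive distortion, no restriction on the matrix is needed.

**Theorem 10.** *Let $p=0$ and $0<\epsilon<\min\{\delta,1-\delta\}$. There is $c=c(\delta,\epsilon,L)>0$ such that every design with real weights and bit error rate at most $\epsilon$ satisfies*
$$t\log L\ge\big(H(\delta)-H(\epsilon)+c\big)n.$$

*Proof.* Otherwise there is a sequence with $t\log L=(H(\delta)-H(\epsilon))n+o(n)$. By (5), it has $\Lambda=o(n)$ and $H(X\mid Y)=nH(\epsilon)-o(n)$.

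Let $\Xi=X\oplus\hat X(Y)$. Since $\mathbb E|\Xi|\le\epsilon n$ and $\epsilon<1/2$,
$$\mathbb E_Y\,D\big(P_{\Xi\mid Y}\,\|\,\mathrm{Bernoulli}(\epsilon)^{\otimes n}\big)\le nH(\epsilon)-H(X\mid Y)=o(n).$$
Apply Marton's inequality conditionally on $Y$. This gives $X'=\hat X(Y)\oplus\Xi'$, where $\Xi'$ is i.i.d. Bernoulli$(\epsilon)$ and independent of $Y$, such that the numbers $\pi_i=\Pr(X_i\ne X_i')$ sum to $o(n)$.

Put $S_j=S_j(\eta_n)$. If $\eta_n\to0$ slowly enough, then (6) gives
$$\sum_j\Pr(X_{S_j}\ne X'_{S_j})\le\eta_n^{-2}\sum_i\pi_i\sum_ja_{ji}^2=o(n).$$
Write $Y_j=f_j(X)$. By Theorem 4 and (4), there are functions $\tilde f_j$ depending only on $S_j$ such that the numbers
$$e_j=\Pr(f_j(X)\ne\tilde f_j(X))+\Pr(X_{S_j}\ne X'_{S_j})$$
sum to $o(n)$. In particular, $\Pr(\tilde f_j(X')\ne Y_j)\le e_j$.

Let the superscript $\oplus i$ denote flipping bit $i$. Flipping one bit of $X'$ changes the joint probability mass of $(X',Y)$ by a factor of at most $1/\epsilon$. Hence $\Pr(\tilde f_j(X'^{\oplus i})\ne Y_j)\le e_j/\epsilon$, and so
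$$\Pr\big(\tilde f_j(X^{\oplus i})\ne f_j(X)\big)\le e_j+e_j/\epsilon.$$
The same observation for the law of $X$ gives
$$\Pr\big(\tilde f_j(X^{\oplus i})\ne f_j(X^{\oplus i})\big)\le e_j/\min\{\delta,1-\delta\}.$$
Thus $\Pr(D_if_j\ne0)=O(e_j)$ for every $i$. It follows that $\sum_j\max_i|a_{ji}|=o(n)$, contradicting Lemma 8. ∎

## 3 Discussion and Comparison

Throughout this section, tests are noiseless and binary, and $\delta$ is fixed. The two propositions are routine random-coding statements, proved in the Appendix to put the converses in context.

First, the conclusion of Theorem 7 cannot extend to small $\delta$.

**Proposition 11.** *There is an absolute constant $C_0$ such that, for each $\delta\le1/2$, at most $C_0nH(\delta)$ non-adaptive threshold tests with $0/1$ weights recover $X$ with probability $1-o(1)$.*

For ordinary pools with free thresholds, the optimal value of $t/n$ at vanishing error is therefore $1$ near $\delta=1/2$. For small $\delta$ it is below $1$ and of order $H(\delta)$, but it is strictly larger than $H(\delta)$. This last fact contrasts with the sublinear regime [22].

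Second, monotonicity alone does not explain Theorem 6.

**Proposition 12.** *For every $\delta$ and $\beta>0$, at most $(H(\delta)+\beta)n$ non-adaptive tests, each a monotone Boolean function of $X$, recover $X$ with probability $1-o(1)$.*

Third, there is an adaptivity gap for nonnegative weights at every $\delta\ne1/2$. With weights $w_i=2^i$, adaptive thresholds can follow the alphabetic code of Gilbert and Moore [12]. This identifies each $x$ in at most $\log(1/\Pr(X=x))+2$ tests, and hence uses $nH(\delta)+o(n)$ tests with high probability. Theorem 6 shows that no non-adaptive design matches this.

Finally, Theorem 9(a) is a qualitative, design-independent counterpart of the gap for random perceptron measurements [3, 13]. Theorem 10 is an analogue, for quantized real-linear encoders, of Ancheta's result that linear encoders over $\mathbb F_2$ miss the rate-distortion function; see [23].

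## 4 Future Work / Implications

The main case that we have not settled is vanishing error with arbitrary signed weights. Theorem 4 reduces it to tests that essentially depend on few items, but Theorem 5 is false for signed weights. For example, the matrix
$$W=\begin{pmatrix}1&1&1&0\\1&-1&0&1\\1&0&-1&-1\\0&1&-1&1\end{pmatrix}$$
satisfies $W^\top W=3I$. For $z\in\{\pm1\}^4$, the entries of $Wz$ are odd and their squares sum to $12$, so $\|Wz\|_1=6$. The same holds for $W^\top$. If $y=\operatorname{sign}(Wz)$, then $\langle W^\top y,z\rangle=6=\|W^\top y\|_1$, and hence $z=\operatorname{sign}(W^\top y)$. These four overlapping majority tests are therefore exactly independent at $\delta=1/2$. We conjecture that such cancellations cannot meet the counting bound when $\delta\ne1/2$.

Our proofs use compactness and give no numerical values. It would be useful to find the largest interval on which individual testing is optimal, and the order of the gap in Theorem 6 as $\delta\to0$. We also do not prove a strong converse, and we do not treat the prior with a fixed number of defectives.

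## Appendix

Let $\mathcal A=\{x:||x|-\delta n|\le n^{2/3}\}$, and identify vectors with their supports. Then $\Pr(X\in\mathcal A)\to1$ and $|\mathcal A|=2^{nH(\delta)+o(n)}$. We draw the tests independently and decode to a consistent member of $\mathcal A$.

For distinct $x,x'\in\mathcal A$, put $r=\max\{|x\setminus x'|,|x'\setminus x|\}$. For each $x$, at most $(en/r)^{2r}$ vectors $x'$ have a given value of $r$. When estimating the probability that a test separates the pair, we may assume $r=|x'\setminus x|$. A fixed good design then exists by averaging.

### A.1 Proof of Proposition 11

Include each item in a pool independently with probability $\pi=n^{-3/4}$. Declare the test positive if it contains more than $\mu=\delta n\pi$ defectives.

Let $J,J_0,J_1$ count the pooled items in $x\cap x'$, $x\setminus x'$ and $x'\setminus x$. Put $\nu=r\pi$. These counts are independent binomials, with
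$$\mathbb EJ=\mu-\nu+o(1),\qquad\nu-o(1)\le\mathbb EJ_0\le\nu=\mathbb EJ_1.$$
The test separates the pair if $J+J_0\le\mu<J+J_1$. There are three cases, in which the implied constants are absolute.

* Suppose $\nu\le1$. The event $J_0=0$, $J_1=1$, $J=\lfloor\mu\rfloor$ has probability $\Omega(\nu/\sqrt\mu)=\Omega(rn^{-7/8})$.
* Suppose $1<\nu\le\mu/2$. By the Poisson and normal approximations, with probability $\Omega(1)$ we have $J_0\le\nu$ and $J_1\ge\nu+\sqrt\nu$, with both counts within $O(\sqrt\nu)$ of $\nu$. Then at least $\sqrt\nu$ values of $J$ separate the pair. Each has probability $\Omega(\mu^{-1/2})$ by the local limit theorem.
* Suppose $\nu>\mu/2$. With probability $\Omega(1)$ we have $J_0\le\nu-3\sqrt\mu$, $J_1\ge\nu+3\sqrt\mu$ and $|J-\mathbb EJ|\le2\sqrt\mu$. The pair is then separated.

In the last two cases, the separation probability is $\Omega(\sqrt{r/(\delta n)})$. Since $r\le2\delta n$, we have
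$$2r\ln(en/r)=O\big(\sqrt{r\delta n}\,\log(1/\delta)\big).$$
Take $t=\lfloor C_0\delta n\log(1/\delta)\rfloor$ with $C_0$ large. The union bound over $x'$ then tends to zero in all three ranges. ∎

### A.2 Proof of Proposition 12

We use random monotone formulas of the kind introduced by Talagrand [21]. Let $k=\lceil\log^2n\rceil$. A test $f$ is the OR of $m=\lfloor\delta^{-k}\ln2\rfloor$ independent terms. Each term is the AND of $k$ items sampled uniformly with replacement.

Uniformly over $x\in\mathcal A$, we have $m(|x|/n)^k\to\ln2$, so $\Pr(f(x)=0)\to1/2$. Given $f(x)=0$, the terms remain independent. Each is true on $x'$ with probability at least $(|x'|/n)^k(1-e^{-rk/n})$. Hence
$$\Pr\big(f(x)=0,\ f(x')=1\big)\ge\big(\tfrac12-o(1)\big)\Big(1-\exp\big(-(\ln2-o(1))(1-e^{-rk/n})\big)\Big).$$
In particular, the separation probability is $\Omega(\min\{1,rk/n\})$.

Take $t=\lfloor(H(\delta)+\beta)n\rfloor$. For a small enough constant $\gamma>0$, the union bound over $r\le\gamma n$ tends to zero. For $r>\gamma n$, both set differences have linear size. Applying the displayed bound in both directions gives separation probability at least $1/2-o(1)$. These vectors contribute at most $|\mathcal A|(1/2+o(1))^t\to0$. ∎

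## References

[1] A. Agarwal, S. Jaggi and A. Mazumdar, "Novel impossibility results for group-testing," arXiv:1801.02701, 2018.

[2] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

[3] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019.

[4] W. H. Bay, E. Price and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," *Information and Inference*, vol. 11, 2022.

[5] P. T. Boufounos and R. G. Baraniuk, "1-bit compressive sensing," in *Proc. CISS*, 2008.

[6] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[7] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Math. Z.*, vol. 41, 1936.

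[8] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, Springer, 2006.

[9] I. Diakonikolas and R. A. Servedio, "Improved approximation of linear threshold functions," arXiv:0910.3719, 2009.

[10] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[11] A. Emad and O. Milenkovic, "Semi-quantitative group testing: a unifying framework for group testing with applications in genotyping," arXiv:1210.2484, 2012.

[12] E. N. Gilbert and E. F. Moore, "Variable-length binary encodings," *Bell System Tech. J.*, vol. 38, 1959.

[13] G. Györgyi, "First-order transition to perfect generalization in a neural network with binary synapses," *Phys. Rev. A*, vol. 41, 1990.

[14] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

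[15] R. van der Hofstad, N. Müller and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353, 2026.

[16] A. M. Kagan, Yu. V. Linnik and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, 1973.

[17] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inform. Theory*, vol. 32, 1986.

[18] K. Matulef, R. O'Donnell, R. Rubinfeld and R. A. Servedio, "Testing halfspaces," *SIAM J. Comput.*, vol. 39, 2010.

[19] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

[20] R. A. Servedio, "Every linear threshold function has a low-weight approximator," *Computational Complexity*, vol. 16, 2007.

[21] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica*, vol. 16, 1996.

[22] T.-K. Tran, D. McMorrow and J. Scarlett, "Group testing with selectable thresholds," arXiv:2607.14448, 2026.

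[23] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.
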